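\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Kripke-Lewis revision frames that survive learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bonanno's Kripke-Lewis semantics an agent revises her beliefs by consulting a selection function at each state that she considers possible. These states may disagree about which other states are closest. We ask how much disagreement is possible if the AGM axioms are to remain valid after she learns an event, where learning discards the refuted states and leaves the selection function unchanged. For information compatible with her beliefs we determine all such frames, of any cardinality: each possible state must rank the disbelieved states, and all these rankings must be read off a single ordered hierarchy of events. For finite frames and arbitrary sequences of increasingly specific information, the families of rankings that can occur are exactly those drawn from a binary tree with two kinds of nodes. In both cases the largest number of distinct rankings of $n$ disbelieved states lies between $\gamma^n/2$ and $\gamma^n$, where $\gamma=1.7805\ldots$, and equals $\lfloor\gamma^n\rfloor$ when $n$ is a power of two. It follows that, in a finite language with $n$ worlds, $\gamma^{n^2+o(n^2)}$ AGM revision operators agree with a strong Katsuno-Mendelzon update operator on all belief-contravening inputs.
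\end{abstract}

\section{Introduction}

The two standard theories of belief change are the theory of revision of Alchourr\'on, G\"ardenfors and Makinson (AGM, \cite{AGM85}) and the theory of update of Katsuno and Mendelzon (KM, \cite{KM91}). Peppas et al.\ \cite{Pep96} showed that, at a fixed belief set, every revision can be carried out as an update. Bonanno \cite{Bon23} arrives at this conclusion through frames that combine a Kripke belief relation with a Lewis selection function. In such a frame $\psi$ is believed after revising by $\phi$ when, from each state that the agent considers possible, the closest $\phi$-states satisfy $\psi$. He regards it as an advantage of these frames that the possible states need not agree on what is closest: the agent may be uncertain about conditionals.

We ask whether this freedom survives learning. Suppose that the agent believes Ann to be at home reading a guide to Rome, Paris or Oslo, without knowing which. From each of these three states, the closest state in which Ann is away is the one where she is in the city of the guide, and the other two cities are tied. This can be described by a frame that validates the AGM axioms. Now the agent learns that Ann is not at home reading about Oslo. Revising by ``Ann is away'' leaves Rome and Paris open. Revising by ``Ann is away and not in Rome'' leaves Paris \emph{and Oslo} open, contrary to the last AGM axiom. Thus a piece of information that contradicted none of her beliefs has made the agent violate the theory.

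Call a revision frame \emph{stable} if it is still a revision frame after any event compatible with the agent's beliefs has been learnt. Call it \emph{persistent} if this is so after any sequence of increasingly specific events, surprising or not. Throughout, learning deletes the refuted states and does not alter the selection function. Our results are as follows.
\begin{enumerate}[label=(\arabic*)]
\item We characterize the stable frames, of any cardinality (Proposition \ref{P:stable}). Each possible state must rank the disbelieved states, and the rankings must be generated by one structure, which we call a scheme.
\item For finite frames we characterize the families of rankings that occur in persistent frames (Proposition \ref{P:persistent}). Each of them is realized by a centered Lewis selection function, so that a single update operator performs AGM revision at every stage.
\item Without learning, all the rankings of $n$ disbelieved states can occur together, and there are at least $n!$ of them. In stable frames, and also in persistent frames, the maximum is within a factor of two of $\gamma^n$, where $\gamma=1.7805\ldots$; it is exactly $\lfloor\gamma^n\rfloor$ if $n$ is a power of two (Proposition \ref{P:count}).
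\item Freund and Lehmann \cite{FL94} exhibited AGM operators that satisfy KM's disjunction rule for belief-contravening inputs at all belief sets. In a finite language with $n$ worlds their class has at most $n^n$ members. We show that the number of all such operators is $\gamma^{n^2+O(n^{3/2}\log n)}$ (Proposition \ref{P:operators}).
\end{enumerate}

Section \ref{S:functions} recalls the axioms and Section \ref{S:frames} defines learning in a frame. Sections \ref{S:stable} and \ref{S:persistent} contain the two characterizations and the bound. Section \ref{S:compare} applies them to the comparison of revision and update. Section \ref{S:lit} discusses earlier work and Section \ref{S:concl} concludes. The two longest proofs are in the appendix.

\section{Belief change functions}
\label{S:functions}

Let $\Phi_0$ be the set of Boolean formulas over a countable set of at least three atoms and let $Cn$ be classical consequence. A \emph{belief set} is a consistent and deductively closed $K\subseteq\Phi_0$. For $\Gamma\subseteq\Phi_0$ put $\Gamma+\phi=Cn(\Gamma\cup\{\phi\})$.

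\begin{definition}
An \emph{AGM revision function} based on $K$ assigns to each formula $\phi$ a deductively closed set $K\ast\phi\subseteq K+\phi$ that contains $\phi$, is consistent if $\phi$ is, and depends on $\phi$ only up to logical equivalence, in such a way that:
\begin{enumerate}
\item[]$(K\ast4)$\quad if $\lnot\phi\notin K$ then $K\subseteq K\ast\phi$;
\item[]$(K\ast7)$\quad $K\ast(\phi\wedge\psi)\subseteq(K\ast\phi)+\psi$;
\item[]$(K\ast8)$\quad if $\lnot\psi\notin K\ast\phi$ then $(K\ast\phi)+\psi\subseteq K\ast(\phi\wedge\psi)$.
\end{enumerate}
An \emph{AGM operator} assigns such a function to every belief set.
\end{definition}

Of the axioms for strong update, as formulated in \cite{Bon23}, we need two. Axiom $(K\diamond5)$ has the same form as $(K\ast7)$. Axiom $(K\diamond9)$ has the same form as $(K\ast8)$, but is required only when $K$ is \emph{complete}, that is, contains each formula or its negation.

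\section{Semantics: learning in a Kripke-Lewis frame}
\label{S:frames}

A Kripke-Lewis frame in the sense of \cite{Bon23} has a serial belief relation $\mathcal B$. Belief change at a state $s$ depends on $\mathcal B$ only through the set $B=\mathcal B(s)$, so we fix that set.

\begin{definition}
A \emph{frame} is a triple $F=\langle S,B,f\rangle$, where $S$ is a set of states, $B$ is a non-empty subset of $S$, and $f$ assigns to each $s\in S$ and each non-empty event $E\subseteq S$ a non-empty set $f(s,E)\subseteq E$, with $s\in f(s,E)$ whenever $s\in E$ (Weak Centering). We write
\[
X=S\setminus B\qquad\text{and}\qquad f(A,E)=\bigcup_{x\in A}f(x,E).
\]
\end{definition}

The states in $B$ are those that the agent considers possible and the states in $X$ are disbelieved. A valuation gives each formula $\phi$ a truth set $\Vert\phi\Vert\subseteq S$. The initial beliefs, and the beliefs after an input $\phi$ with $\Vert\phi\Vert\ne\varnothing$, are
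\[
K=\{\psi: B\subseteq\Vert\psi\Vert\},\qquad
K\circ\phi=\{\psi: f(B,\Vert\phi\Vert)\subseteq\Vert\psi\Vert\}.
\]
An axiom is \emph{valid} on $F$ if this partial function satisfies it under every valuation.

A \emph{choice function} $C$ on a set assigns to each non-empty subset $E$ a non-empty $C(E)\subseteq E$. \emph{Arrow's axiom} is:
\[
\text{if } G\subseteq E\text{ and } C(E)\cap G\ne\varnothing\text{ then } C(G)=C(E)\cap G.
\]
A \emph{ranking} is a total preorder in which every non-empty set has a minimal element. Its equivalence classes are its \emph{levels}. A choice function satisfies Arrow's axiom if and only if it selects the minimal elements of a ranking, which is then unique (\cite{Arr59}).\footnote{Finiteness is not needed. Put $a\preceq b$ when $a\in C(\{a,b\})$. Comparing $E$ with its two-element subsets gives $C(E)=\{a\in E: a\preceq b\text{ for all }b\in E\}$, and three-element sets give transitivity.}
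We list levels from first (closest) to last, so that in $ab|c$ the states $a$ and $b$ are tied and precede $c$. The ranking of a set $N$ with a single level is denoted by $I_N$.

\begin{definition}
$F$ is a \emph{revision frame} if $f(B,\cdot)$ satisfies Arrow's axiom and
\begin{equation}
\tag{DP1}\label{DP1}
\text{if } B\cap E\ne\varnothing\text{ then } f(B,E)\subseteq B\cap E.
\end{equation}
\end{definition}

By \cite[Propositions 3, 9 and 10]{Bon23} these are exactly the frames on which $(K\ast4)$, $(K\ast7)$ and $(K\ast8)$ are valid. The other AGM requirements hold on all frames.\footnote{The definition of a revision frame in \cite{Bon23} lists only the properties that correspond to $(K\ast4)$ and $(K\ast8)$. The property for $(K\ast7)$ is used in the proof of the characterization result there, and we include it.}
By Weak Centering the inclusion in \eqref{DP1} is an equality. Hence
\begin{equation}
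\label{E:rev}
\begin{array}{l}
F\text{ is a revision frame if and only if it satisfies \eqref{DP1}}\\
\text{and } f(B,\cdot)\text{ satisfies Arrow's axiom on the subsets of }X.
\end{array}
\end{equation}
Indeed, it suffices to add $B$ as a new first level to the ranking of $X$.

\begin{definition}
The result of \emph{learning} a non-empty event $E$ in $F$ is the frame
\[
F|E=\langle E,\ f(B,E),\ f_E\rangle,
\]
where $f_E$ is the restriction of $f$ to states in $E$ and subsets of $E$. A revision frame $F$ is
\begin{enumerate}[label=(\roman*)]
\item \emph{stable} if $F|E$ is a revision frame whenever $E\cap B\neq\varnothing$;
\item \emph{persistent} if $F|E_1|\cdots|E_k$ is a revision frame for all $k$ and all non-empty events $E_1\supseteq\dots\supseteq E_k$.
\end{enumerate}
\end{definition}

If \eqref{DP1} holds and $E$ meets $B$, then $F|E=\langle E,B\cap E,f_E\rangle$, which is the usual relativization of a frame to an announcement (\cite{Pla89}). In that case $F|E|G=F|G$ for every $G\subseteq E$ that meets $B$. Stability therefore covers sequences of unsurprising events as well.

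\begin{definition}
A family $(\preceq_x)_{x\in B}$ of rankings of $X$ is the \emph{profile} of $F$ if $f(x,E)=\min_xE$ for all $x\in B$ and all non-empty $E\subseteq X$, where $\min_xE$ is the set of $\preceq_x$-minimal elements of $E$. A family of rankings is \emph{coherent} if, for each non-empty $A\subseteq B$, the choice function
\[
C_A(E)=\bigcup_{x\in A}\min\nolimits_xE
\]
satisfies Arrow's axiom. The corresponding ranking is then denoted by $\preceq_A$.
\end{definition}

Coherence is preserved by restriction to a subset of $X$. It is also preserved when all the rankings $\preceq_A$ are added to the family; we call the result the \emph{enlarged} family.

\begin{remark}
\label{R:free}
Every family of rankings of $X$ is the profile of a frame that satisfies \eqref{DP1}: for $x\in B$ let $f(x,E)=B\cap E$ whenever this is non-empty, and for $z\in X$ let $f(z,E)=E$. If the family contains $I_X$, this is a revision frame by \eqref{E:rev}, whatever the other rankings are.
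\end{remark}

\begin{lemma}
\label{L:stable}
A frame is stable if and only if it satisfies \eqref{DP1} and has a coherent profile.
\end{lemma}
{\small
\begin{proof}
Let $F$ be stable and $\varnothing\ne A\subseteq B$. In $F|(A\cup X)$ the set of possible states is $A$, so $f(A,\cdot)$ satisfies Arrow's axiom on $X$. Singletons $A$ give the profile and arbitrary $A$ give its coherence.

Conversely, let $E$ meet $B$ and put $A=B\cap E$. If $G\subseteq E$ meets $A$, then $f(A,G)\subseteq f(B,G)=A\cap G$, so $F|E$ satisfies \eqref{DP1}. On subsets of $E\setminus A\subseteq X$ we have $f(A,\cdot)=C_A$. By \eqref{E:rev}, $F|E$ is a revision frame. The case $E=S$ shows that $F$ is one too.
\end{proof}
}

\section{Characterization. Part 1: Stable frames}
\label{S:stable}

We first reduce coherence to a condition on pairs of rankings. A \emph{tail} of a ranking is a non-empty upward closed set. The tails of $\preceq_x$ are the sets $U_x(b)=\{a\in X:b\preceq_xa\}$, and they are well ordered by $\supseteq$.

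\begin{lemma}
\label{L:pairs}
For a family of rankings of $X$ the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The family is coherent.
\item There are no indices $x,y$ and states $a,b,c$ such that
\begin{equation}
\label{E:bad}
a\prec_xb,\qquad a\preceq_xc,\qquad c\prec_yb\preceq_ya.
\end{equation}
\item For all $x,y$ and $b$, either $U_x(b)$ is a tail of $\preceq_y$ or $U_y(b)$ is a tail of $\preceq_x$.
\end{enumerate}
\end{lemma}
{\small
\begin{proof}
(a)$\Rightarrow$(b). Given \eqref{E:bad}, let $A=\{x,y\}$. Then $C_A(\{a,b,c\})$ contains $a$ and not $b$, whereas $b\in C_A(\{a,b\})$. This violates Arrow's axiom.

(b)$\Rightarrow$(a). Let $G\subseteq E$. The inclusion $C_A(E)\cap G\subseteq C_A(G)$ always holds. So if Arrow's axiom fails, there are $x,y\in A$, a state $a\in G\cap\min_xE$ and a state $b\in\min_yG$ outside $C_A(E)$. Then $a\prec_xb$ and $b\preceq_ya$, and some $c\in E$ has $c\prec_yb$. Since $a\preceq_xc$, we obtain \eqref{E:bad}.

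(b)$\Rightarrow$(c). If $U_x(b)=U_y(b)$ there is nothing to prove. By symmetry, let $a_0\in U_y(b)\setminus U_x(b)$. Take $d\in U_y(b)$ and $c$ with $d\preceq_xc$, and let $a\in\min_x\{a_0,d\}$. Then $a\prec_xb$, $a\preceq_xc$ and $b\preceq_ya$, so (b) gives $c\in U_y(b)$. Thus $U_y(b)$ is a tail of $\preceq_x$.

(c)$\Rightarrow$(b). Given \eqref{E:bad}, $U_x(b)$ contains $b$ and not $a$, so it is not a tail of $\preceq_y$. Likewise $U_y(b)$ contains $a$ and not $c$, so it is not a tail of $\preceq_x$.
\end{proof}
}

The lemma tests a given family. We now show how to construct all the families that pass the test.

A collection of sets is \emph{laminar} if any two of its members are nested or disjoint. A \emph{hierarchy} on $X$ is a laminar collection $\mathcal H$ of non-empty subsets of $X$, called \emph{clusters}, in which the clusters that include any given cluster are well ordered by $\supseteq$. (The last condition is automatic if $X$ is finite.) Two distinct clusters are \emph{siblings} if they have the same proper supersets in $\mathcal H$. Siblings are disjoint. Any two disjoint clusters $H,H'$ lie within a unique pair of siblings: the largest cluster that includes $H$ but not $H'$, and the largest that includes $H'$ but not $H$.

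\begin{definition}
A \emph{scheme} on $X$ is a hierarchy $\mathcal H$ together with a strict partial order $\lhd$ on $\mathcal H$ that relates only siblings. A \emph{run} of the scheme is a set $R\subseteq\mathcal H$ such that
\begin{enumerate}[label=(R\arabic*)]
\item if $H\in R$, $G\in\mathcal H$, and either $H\subseteq G$ or $H\lhd G$, then $G\in R$;
\item any two siblings in $R$ are comparable under $\lhd$;
\item every $b\in X$ belongs to a smallest member $R(b)$ of $R$.
\end{enumerate}
\end{definition}

Order the clusters depth first:
\[
H<H'\quad\text{if}\quad H\supsetneq H'\quad\text{or}\quad H\subseteq G\lhd G'\supseteq H'\ \text{ for some clusters }G,G'.
\]
This is a strict partial order, and by (R1) and (R2) it is linear on each run. A run $R$ therefore defines a total preorder of $X$, in which $a\preceq_Rb$ if $R(a)\le R(b)$. A family of rankings is \emph{generated} by a scheme if each of its members is $\preceq_R$ for some run $R$.

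One can think of a cluster as a group of states that may be postponed. When $H\lhd G$, the cluster $H$ can be postponed only if $G$ is, and $G$ is then placed after $H$. Incomparable siblings cannot both be postponed. For example, let $X=\{a,b,c,d\}$ and take as clusters $X$, $\{c,d\}$ and the singletons, with $\{a\}\lhd\{c,d\}$ and $\{b\}\lhd\{c,d\}$. There are ten runs. One gives $I_X$. The others give one of $ab$, $a|b$, $b|a$ followed by one of $cd$, $c|d$, $d|c$.

\begin{proposition}
\label{P:stable}
A family of rankings of an arbitrary set is coherent if and only if it is generated by a scheme. Hence a frame is stable if and only if it satisfies \eqref{DP1} and has a profile generated by a scheme. Moreover, the scheme and the runs $R_x$ that define the rankings $\preceq_x$ can be chosen so that
\begin{equation}
\label{E:reduced}
\begin{array}{l}
\text{every cluster belongs to some }R_x,\text{ and}\\
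\text{every member of }R_x\text{ equals }R_x(b)\text{ for some }b\in X.
\end{array}
\end{equation}
\end{proposition}

The proof is given in the appendix.

\begin{remark}
\label{R:finite}
Let $X$ be finite and assume \eqref{E:reduced}. By (R1)--(R3), the maximal clusters partition $X$, belong to every run and are linearly ordered by $\lhd$. Call the maximal proper subclusters of $H$ its \emph{children}. Every cluster $G$ lies in a run, so $\{G':G\lhd G'\}$ is a chain. Thus the children of $H$ form a forest under $\lhd$, whose roots are the $\lhd$-maximal children. The children of $H$ that belong to a given run form a \emph{path}: either the empty set or a set $\{G\}\cup\{G':G\lhd G'\}$. A run is determined by choosing, from the top down, one path in each cluster that has been reached.
\end{remark}

Fix a stable frame and a non-empty $G\subseteq X$. If the agent learns an event $E\supseteq G$ that meets $B$ and is then surprised by $G$, her set of possible states becomes $C_{B\cap E}(G)$. We call the sets $C_A(G)$ the \emph{outcomes} of $G$. The next result shows that earlier learning has little influence on them.

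\begin{corollary}
\label{C:outcomes}
For a coherent family and a non-empty $G\subseteq X$ the following hold.
\begin{enumerate}[label=(\Alph*)]
\item If $G$ has $m$ elements, then it has at most $m+1$ outcomes. This bound is attained for every $m\ge2$.
\item No three outcomes of $G$ are pairwise disjoint.
\end{enumerate}
Furthermore, a family of rankings without ties is coherent if and only if all its members are obtained by breaking ties in one ranking whose levels have at most two elements.
\end{corollary}
{\small
\begin{proof}
(A) Restrict the enlarged family to $G$ and take a scheme as in Proposition \ref{P:stable}. Let $H$ be the first maximal cluster. By \eqref{E:reduced}, each outcome is $H$ with the members of a path of children removed. There are at most $m$ children and so at most $m+1$ paths. The bound is attained by the runs of the scheme that consists of $G$ and its singletons, with $\lhd$ empty.

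(B) Suppose that $A_1,A_2,A_3$ give pairwise disjoint outcomes, and take $b\in C_{A_2}(G)$ and $c\in C_{A_3}(G)$. Arrow's axiom gives $C_{A_1\cup A_2}(\{b,c\})=\{b\}$ and $C_{A_1\cup A_3}(\{b,c\})=\{c\}$. The non-empty set $C_{A_1}(\{b,c\})$ is included in both, which is impossible.

For the last statement, note that in a coherent family $a\prec_Bb$ implies $a\prec_xb$ for every $x$. If no $\preceq_x$ has ties and $L$ is a level of $\preceq_B$, then every singleton in $L$ is an outcome of $L$, so $|L|\le2$ by (B). Conversely, suppose that $\preceq_x$ and $\preceq_y$ break ties in a common ranking. Then \eqref{E:bad} would put the three distinct states $a,b,c$ in a single level of that ranking.
\end{proof}
}

By (B), the example of the Introduction cannot be repaired by breaking its ties. The last statement applies to Stalnaker selection functions, whose values are singletons. In a stable frame of that kind, every belief-contravening input leaves the agent with at most two possible states.

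\section{Characterization. Part 2: Persistent frames}
\label{S:persistent}

After a surprise the possible states lie in $X$, so the values $f(z,\cdot)$ for $z\in X$ begin to matter. They must serve for every route by which $z$ can become possible. This restricts the profile further.

\begin{definition}
A \emph{marked tree} on a finite non-empty set $X$ is a binary tree whose nodes are subsets of $X$. Its root is $X$ and its leaves are the singletons. Every other node $N$ is the disjoint union of a first child $N_1$ and a second child $N_2$, and is marked \emph{rigid} or \emph{reversible}. Define a set $D(N)$ of rankings of $N$ by $D(N)=\{I_N\}$ at leaves and otherwise by
\[
D(N)=\{I_N\}\cup
\begin{cases}
\{\,r_1|r_2\,\}&\text{if $N$ is rigid},\\
\{\,I_{N_1}|r_2\,\}\cup\{\,I_{N_2}|r_1\,\}&\text{if $N$ is reversible}.
\end{cases}
\]
Here $r_i$ ranges over $D(N_i)$, and $r|r'$ lists the levels of $r$ followed by those of $r'$.
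\end{definition}

\begin{proposition}
\label{P:persistent}
Let $B$ and $X$ be finite, non-empty and disjoint. For a family $(\preceq_x)_{x\in B}$ of rankings of $X$ the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item It is the profile of a persistent frame on $S=B\cup X$.
\item It is coherent, and the levels of all the rankings $\preceq_A$ form a laminar collection.
\item All its members belong to $D(X)$ for one marked tree on $X$.
\end{enumerate}
The frame in (a) can be chosen so that, for every $s\in S$, the function $f(s,\cdot)$ is given by a ranking of $S$ whose first level is $\{s\}$.
\end{proposition}
{\small
\begin{proof}
When the union of the choice functions of two rankings $r,r'$ is the choice function of a ranking, denote that ranking by $r\sqcup r'$.

(a)$\Rightarrow$(b). Coherence follows from Lemma \ref{L:stable}. Suppose that a level $L$ of $\preceq_A$ and a level $L'$ of $\preceq_{A'}$ are neither nested nor disjoint. Take $a\in L\setminus L'$, $b\in L\cap L'$ and $c\in L'\setminus L$.

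We claim that $b\prec_Ac$. Otherwise $c\prec_Ab\sim_Aa$. Consider the enlarged family, with $x=A'$ and $y=A$. If $a\prec_{A'}b$, then $a,b,c$ satisfy \eqref{E:bad}. If $b\prec_{A'}a$, they satisfy \eqref{E:bad} with $a$ and $b$ interchanged. Both cases contradict Lemma \ref{L:pairs}, which proves the claim. Symmetrically, $b\prec_{A'}a$.

Let $E=\{a,b,c\}$. The possible states of $F|(A\cup X)|E$ are $a$ and $b$, so \eqref{DP1} for that frame gives $f(b,\{a,c\})=\{a\}$. The possible states of $F|(A'\cup X)|E$ are $b$ and $c$, so $f(b,\{a,c\})=\{c\}$. This is a contradiction.

(b)$\Rightarrow$(c). We prove by induction on $|X|$ that, if a set $\mathcal D$ of rankings is closed under $\sqcup$ and its levels form a laminar collection, then $\mathcal D\subseteq D(X)$ for some marked tree. This applies to the enlarged family. Both hypotheses pass to restrictions. Let $\mathcal D'=\mathcal D\setminus\{I_X\}$. If $\mathcal D'$ is empty, any tree will do.

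Suppose first that $\mathcal D'$ is closed under $\sqcup$. Combining all its members gives a ranking whose first level $N_1$ is a proper subset of $X$. Every member of $\mathcal D'$ places $N_1$ strictly before $N_2=X\setminus N_1$. Apply the induction hypothesis to the restrictions to $N_1$ and $N_2$, and join the two trees at a rigid root.

Otherwise $r\sqcup r'=I_X$ for some $r,r'\in\mathcal D'$. Their first levels $N_1$ and $N_2$ are proper subsets that cover $X$, so by laminarity they partition $X$. Again by laminarity, a level that meets both must be $X$. Hence the first level $L$ of any $r''\in\mathcal D'$ lies within one of them, say $N_1$. The first level $L\cup N_2$ of $r''\sqcup r'$ meets both, so $L=N_1$. Thus every member of $\mathcal D'$ has $N_1$ or $N_2$ as its first level. Apply the induction hypothesis as before, and make the root reversible.

(c)$\Rightarrow$(a). By induction, each $D(N)$ is closed under $\sqcup$. This follows from the identities
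\[
I_N\sqcup r=I_N,\qquad (r_1|r_2)\sqcup(r_1'|r_2')=(r_1\sqcup r_1')|(r_2\sqcup r_2'),\qquad (I_{N_1}|r_2)\sqcup(I_{N_2}|r_1)=I_N.
\]
So the family is coherent and each $\preceq_A$ belongs to $D(X)$. In particular, the levels of $\preceq_A$ are nodes.

For $x\in B$, define $f(x,\cdot)$ by ranking $x$ first, then the rest of $B$, and then $X$ according to $\preceq_x$. For $z\in X$, rank the states of $X$ by the size of the smallest node that they share with $z$, and put $B$ last. The resulting frame $F$ has the given profile and the additional property in the statement. It satisfies \eqref{DP1}, so it is stable by Lemma \ref{L:stable}.

Call a frame \emph{nodal} if it has the form $\langle E,E\cap N,f_E\rangle$, where $E\subseteq X$ and $N$ is a node that meets $E$. Given such a frame and a non-empty $G\subseteq E$, let $N'$ be the smallest node that includes $N$ and meets $G$. Then
\[
f(E\cap N,G)=G\cap N'.
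\]
Indeed, if $N'\ne N$, every $z\in N$ has $f(z,G)=G\cap N'$. If $N'=N$, every $z\in N$ has $f(z,G)\subseteq G\cap N$, and Weak Centering gives equality for the union. The formula shows that \eqref{DP1} holds and that $f(E\cap N,\cdot)$ is given by a ranking, namely the one defined by the chain of nodes that include $N$. So a nodal frame is a revision frame. The formula also shows that learning in a nodal frame yields a nodal frame.

Now let $E_1\supseteq\dots\supseteq E_k$ be non-empty. As long as $E_i$ meets $B$, the $i$th frame is $F|E_i$, which is a revision frame. At the first $i$ with $E_i\subseteq X$, the set of possible states becomes $C_A(E_i)$ for some $A$. This is the intersection of $E_i$ with a level of $\preceq_A$. Hence that frame and all later ones are nodal.
\end{proof}
}

The rankings $ab|c$ and $bc|a$ form a coherent pair whose levels are not laminar. They therefore occur together in a stable frame, but in no persistent one. Nevertheless, the two classes allow essentially the same number of distinct rankings. Let
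\[
a_1=3,\qquad a_{k+1}=a_k^2+1,\qquad \gamma=\lim_{k\to\infty}a_k^{1/2^k}=1.7805\ldots
\]
For $|X|=n$, let $g(n)$ and $p(n)$ be the largest number of distinct rankings in the profile of a stable frame and of a persistent frame, respectively.

\begin{proposition}
\label{P:count}
A scheme on $n\ge1$ states that satisfies \eqref{E:reduced} has at most $\gamma^n$ runs, and
\[
\tfrac12\gamma^n<p(n)\le g(n)\le\gamma^n.
\]
If $n$ is a power of two, then $p(n)=g(n)=\lfloor\gamma^n\rfloor$.
\end{proposition}

For $n=2,4,8,16$ the values are $3$, $10$, $101$ and $10202$. The proof is given in the appendix.

\section{Comparing revision and update on belief-contravening inputs}
\label{S:compare}

One might hope to regain the freedom of Remark \ref{R:free} by asking only for the axioms of strong update, since $(K\diamond9)$ concerns only complete belief sets. At the level of frames nothing is gained.

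\begin{proposition}
\label{P:update}
Let $F$ be a frame. Suppose that $(K\diamond5)$ and $(K\diamond9)$ are valid on $\langle E,B\cap E,f_E\rangle$ for every event $E$ that meets $B$. Then $F$ has a profile generated by a scheme.
\end{proposition}
{\small
\begin{proof}
Let $\varnothing\ne A\subseteq B$ and $E=A\cup X$. Let $G\subseteq G'\subseteq X$ with $f(A,G')\cap G\ne\varnothing$, and let $Z\subseteq X$ be arbitrary. Give three atoms the truth sets $\Vert p\Vert=G'$, $\Vert q\Vert=G$ and $\Vert r\Vert=Z$, and make all other atoms false everywhere. Every atom is false throughout $A$, so $K$ is complete. The two axioms then give $K\circ(p\wedge q)=(K\circ p)+q$. Applied to $r$, this says that $f(A,G)\subseteq Z$ if and only if $f(A,G')\cap G\subseteq Z$. Since $Z$ was arbitrary, these two sets are equal. Thus every $f(A,\cdot)$ satisfies Arrow's axiom on $X$, and Proposition \ref{P:stable} applies.
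\end{proof}
}

\begin{remark}
The proof uses the fact, noted in \cite{Bon23}, that $K$ can be complete when several states are possible. The strong update frames of \cite{Bon23} impose the condition for $(K\diamond9)$ only where a single state is possible, and so they need not validate that axiom. An example is the frame of Remark \ref{R:free} for the two rankings $a|b|c$ and $c|b|a$, with $G'=\{a,b,c\}$, $G=\{a,b\}$ and $Z=\{a\}$. Part (A) of Proposition 8 in the October 2023 version of \cite{Bon23} therefore needs Arrow's axiom outside $\mathcal B(s)$ as a further hypothesis.
\end{remark}

We now let the belief set vary freely. Suppose that the language is finite and let $W$ be its set of $n$ worlds. A \emph{strong KM update operator} is given by a ranking of $W$ for each world $x$, with first level $\{x\}$. It updates a belief set whose set of worlds is $B$, by an input whose set of worlds is $E$, to the theory of $\bigcup_{x\in B}\min_xE$ (\cite{KM91}). KM's disjunction rule is incompatible with the AGM axioms, but its restriction to belief-contravening inputs is not (\cite{FL94}):
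\begin{equation}
\tag{D}\label{D}
\text{if }\lnot\phi\in K\cap K'\text{ then }(K\cap K')\ast\phi=(K\ast\phi)\cap(K'\ast\phi).
\end{equation}

\begin{proposition}
\label{P:operators}
In a finite language with $n$ worlds, an AGM operator satisfies \eqref{D} if and only if it agrees with some strong KM update operator at all pairs $K,\phi$ with $\lnot\phi\in K$. The number $M(n)$ of these operators satisfies
\[
\gamma^{n^2}(4n)^{-n}\ \le\ M(n)\ \le\ \gamma^{n^2}(2n)^{6n\lceil\sqrt n\rceil}.
\]
\end{proposition}
{\small
\begin{proof}
An AGM operator amounts to a ranking of $W\setminus B$ for each non-empty $B\subseteq W$, whose choice function gives the belief-contravening revisions of the theory of $B$ (\cite{Gro88}). Write $\preceq_x$ for the ranking of $W\setminus\{x\}$ that belongs to $\{x\}$. Condition \eqref{D} says that the choice function that belongs to $B$ is $E\mapsto\bigcup_{x\in B}\min_xE$. Adding $\{x\}$ as a first level to each $\preceq_x$ gives the first assertion. It also follows that $M(n)$ counts the assignments $(\preceq_x)_{x\in W}$ such that, for every $B$, the restrictions to $W\setminus B$ of the rankings $\preceq_x$ with $x\in B$ are coherent.

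For the lower bound, take a coherent set of more than $\gamma^n/2$ rankings of $W$. Let each $x$ choose any one of them and delete itself from it. Every assignment so obtained has the required property. A ranking of $W\setminus\{x\}$ has fewer than $2n$ extensions to $W$, so each $x$ has more than $\gamma^n/(4n)$ distinct choices.

For the upper bound, let $m=\lceil\sqrt n\rceil$ and fix a partition of $W$ into at most $m$ blocks of size at most $m$. For each block $B$, the restrictions to $W\setminus B$ of the rankings of its members are generated by a scheme that satisfies \eqref{E:reduced}. Such a scheme has fewer than $2n$ clusters. By Remark \ref{R:finite}, once the clusters are numbered it is determined by the smallest cluster containing each state, together with the parent and the immediate $\lhd$-successor (if any) of each cluster. So there are at most $(2n)^{5n}$ schemes for each block. Given the scheme, each $x\in B$ has at most $\gamma^n$ possible restrictions, by Proposition \ref{P:count}. Each restriction extends to $W\setminus\{x\}$ in at most $(2n)^m$ ways. Hence $M(n)\le(2n)^{5nm}\left(\gamma^n(2n)^m\right)^n$.
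\end{proof}
}

The total number of strong KM update operators is $2^{\Theta(n^2\log n)}$. Thus only a vanishing fraction of them behave as revisions on belief-contravening inputs, although $(K\ast4)$ says nothing about such inputs.

\section{Related literature}
\label{S:lit}

G\"ardenfors \cite{Gae86} showed that the Ramsey test, combined with $(K\ast4)$, trivializes a family of belief sets that is closed under expansion; see also \cite{Rot89}. His argument revises an expanded belief set by an input that is compatible with the original beliefs and readmits possibilities excluded by the expansion. That step is unavailable once refuted states are discarded, which is why \eqref{DP1} is inherited in Lemma \ref{L:stable}. The constraint on stable frames comes from $(K\ast8)$ instead. His three-way argument does reappear among the disbelieved states: we borrowed it for Corollary \ref{C:outcomes}(B) and for the last step of (a)$\Rightarrow$(b) in Proposition \ref{P:persistent}.

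It is well known that a union of choice functions given by rankings need not be given by a ranking, or equivalently that an intersection of rational consequence relations need not be rational (\cite{AM81,LM92}). The closest work on this point is by Booth and Chandler \cite{BC16}. In studying iterated contraction they consider the requirement that a combination of two rankings select the union of their minimal elements from every set. They show that it cannot be met without restricting the pairs of rankings allowed, and they go on to weaken it. Lemma \ref{L:pairs}(b) is of the same kind as their conditions on three worlds. Proposition \ref{P:stable} describes all the sets of rankings on which the unweakened requirement can be met, and Proposition \ref{P:count} determines how large such a set can be. In the language of social choice these are results on a domain restriction, in the tradition of \cite{SP69}. For Arrovian results on aggregating choice functions see \cite{KP25}.

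Freund and Lehmann \cite{FL94} propose that the result of a belief-contravening revision should not depend on the belief set at all. They observe that this implies \eqref{D} (their Proposition 9), and they show that each operator of this kind comes from a single rational consequence relation (their Theorem 2). With $n$ worlds there are at most $n^n$ such operators. By Proposition \ref{P:operators} they form a very small part of the class defined by \eqref{D}.

Giordano et al.\ \cite{GGO05} require the doxastically possible states to agree on all conditionals, a requirement that Bonanno \cite{Bon23} finds too strong. In our terms it yields a constant profile. Constant profiles are also the ones that satisfy the first postulate of Darwiche and Pearl \cite{DP97} in the following form: $F|E|G=F|G$ whenever $E$ meets $B$ and $\varnothing\ne G\subseteq E$. To see that a stable frame with this property has a constant profile, take $E=\{x\}\cup X$. Our results thus measure how far one can depart from the requirement of \cite{GGO05} while keeping the AGM axioms at every stage.

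Constants defined by quadratic recurrences, as $\gamma$ is, were studied by Aho and Sloane \cite{AS73}. The function $\mu$ in the appendix is the usual limit associated with such a recurrence.

\section{Conclusion}
\label{S:concl}

At a fixed belief set, the AGM axioms allow any rankings whatever to occur together among the possible states of a Kripke-Lewis frame. If the axioms are to survive learning, with refuted states discarded and the selection function unchanged, the rankings must come from one scheme. If a finite frame is to survive surprises as well, they must come from one marked tree. Both conditions leave room for exponentially many rankings, but they leave an agent with few ways of responding to any single surprise.

We have not characterized the profiles of infinite persistent frames. Nor have we given a normal form for the operators of Proposition \ref{P:operators}, where each world is absent from its own ranking: our count uses a separate scheme for each block of worlds.

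\small
\appendix
\section{Proofs of Propositions \ref{P:stable} and \ref{P:count}}

\textbf{Proof of Proposition \ref{P:stable}.} The statement about frames follows from the statement about families and Lemma \ref{L:stable}.

\medskip\noindent
\textbf{(A)} Suppose that each $\preceq_x$ is defined by a run $R_x$ of a scheme. For a cluster $H$ let
\[
T(H)=H\cup\bigcup\{G':H\subseteq G\lhd G'\text{ for some cluster }G\}.
\]
For every run $R$ that contains $H$ we have
\begin{equation}
\label{E:T}
T(H)=\{a\in X:H\le R(a)\}.
\end{equation}
Indeed, if $H\le R(a)$, then $R(a)$ is included in $H$ or in one of the sets $G'$. Conversely, $H$ and all the sets $G'$ belong to $R$ by (R1), so any of them that contains $a$ includes $R(a)$.

Fix $x,y$ and $b$. The clusters $R_x(b)$ and $R_y(b)$ share $b$, so we may assume that $H=R_x(b)\supseteq R_y(b)$. Then $H\in R_y$ by (R1). By \eqref{E:T} for $R_x$ we have $T(H)=U_x(b)$, and by \eqref{E:T} for $R_y$ this set is a tail of $\preceq_y$. The family is coherent by Lemma \ref{L:pairs}.

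\medskip\noindent
\textbf{(B)} Suppose that the family is coherent. Below, $U$, $Y$ and $Z$ range over the sets that are tails of at least one of its members, and (c) refers to Lemma \ref{L:pairs}. Define
\[
V_U=\{x:U\text{ is a tail of }\preceq_x\},\qquad H_U=\{b:U=U_x(b)\text{ for some }x\}.
\]
Then $\varnothing\ne H_U\subseteq U$. The sets $H_U$ will be the clusters.

\smallskip\noindent
\emph{Step 1. If $H_U$ meets $H_Y$, then $U$ and $Y$ are nested. If $b\in H_U$ and $U_y(b)\subseteq U$, then $y\in V_U$.}

For the first claim, (c) shows that $U$ and $Y$ are tails of one ranking. For the second, write $U=U_x(b)$. By (c), either $y\in V_U$ or $U_y(b)$ is a tail of $\preceq_x$. In the latter case $U_y(b)\supseteq U_x(b)$, so $U_y(b)=U$ and again $y\in V_U$.

\smallskip\noindent
\emph{Step 2. If $H_U$ meets $H_Y$ and $Y\subsetneq U$, then $V_Y\subseteq V_U$ and $H_Y\subsetneq H_U$.}

Let $b\in H_U\cap H_Y$ and $U=U_x(b)$. Every $y\in V_Y$ has $U_y(b)\subseteq Y\subsetneq U$. Hence $V_Y\subseteq V_U$ by Step 1, and also $x\notin V_Y$.

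Now let $d\in H_Y$, say $Y=U_y(d)$. As $x\notin V_Y$, (c) shows that $U_x(d)$ is a tail of $\preceq_y$. It therefore includes $Y$ and so contains $b$. Thus $d\preceq_xb$. Also $b\preceq_xd$, because $d\in U$. Hence $U_x(d)=U$ and $d\in H_U$. The inclusion $H_Y\subseteq H_U$ is proper, because $\min_yU$ is included in $H_U$ and is disjoint from $Y$.

\smallskip
By Steps 1 and 2, the map $U\mapsto H_U$ is injective and its image $\mathcal H$ is laminar. Moreover, $H_Y\subsetneq H_U$ implies $Y\subsetneq U$ and $V_Y\subseteq V_U$. The clusters that include $H_Y$ thus correspond, in an order-preserving way, to tails of the ranking of any fixed $y\in V_Y$. They are therefore well ordered by $\supseteq$, and $\mathcal H$ is a hierarchy. Put
\[
H_U\lhd H_Y\quad\text{if and only if}\quad H_U\text{ and }H_Y\text{ are siblings and }Y\subsetneq U.
\]
This is a strict partial order, so we have a scheme.

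\smallskip\noindent
\emph{Step 3. If $H_U\lhd H_Y$, then $V_U\subseteq V_Y$.}

Let $y\in V_U$ and $b\in H_Y$, and put $Z=U_y(b)$. Then $Z\subseteq U$, because $b\in U$. Since $b\in H_Z\cap H_Y$, the sets $Z$ and $Y$ are nested. Suppose that $Y\subsetneq Z$. By Step 2, $H_Z$ properly includes $H_Y$, and hence also its sibling $H_U$. This gives $U\subsetneq Z$, a contradiction. So $Z\subseteq Y$, and $y\in V_Y$ by Step 1.

\smallskip\noindent
\emph{Step 4. The set $R_x=\{H_U:x\in V_U\}$ is a run that defines $\preceq_x$.}

(R1) follows from Steps 2 and 3. (R2) holds because the tails of $\preceq_x$ are nested. If $b\in H_U\in R_x$, then $U_x(b)\subseteq U$, so $H_{U_x(b)}\subseteq H_U$ by Step 2. This proves (R3), with $R_x(b)=H_{U_x(b)}$. It also gives \eqref{E:reduced}, since every tail of $\preceq_x$ has the form $U_x(b)$.

Let $H_U,H_Y\in R_x$ with $H_U<H_Y$. We claim that $Y\subsetneq U$. This is already known if $H_U\supsetneq H_Y$. Otherwise
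\[
H_U\subseteq H_{U'}\lhd H_{Y'}\supseteq H_Y
\]
for some tails $U'$ and $Y'$. Take $b\in H_U$. Then $U'=U_y(b)$ for some $y$. By Step 3, $Y'$ is a tail of $\preceq_y$, and it is properly included in $U_y(b)$. So $b\notin Y'$, and hence $b\notin Y$. As $b\in U$, and $U$ and $Y$ are nested, the claim follows.

Since $<$ is linear on $R_x$, the converse of the claim holds too. Therefore $R_x(a)\le R_x(b)$ if and only if $U_x(b)\subseteq U_x(a)$, that is, if and only if $a\preceq_xb$.\hfill$\square$

\bigskip\noindent
\textbf{Proof of Proposition \ref{P:count}.} Let $q(z)=z^2+1$ and let $q^k$ be its $k$th iterate. For $z\ge1$ we have $z^2<q(z)$ and $q(z)+1<(z+1)^2$. Hence $(q^k(z))^{1/2^k}$ increases with $k$, while $(q^k(z)+1)^{1/2^k}$ strictly decreases. So the limit
\[
\mu(z)=\lim_{k\to\infty}\left(q^k(z)\right)^{1/2^k}
\]
exists. It is non-decreasing in $z$ and satisfies
\begin{equation}
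\label{E:mu}
z\le\mu(z)<z+1,\qquad \mu(z^2+1)=\mu(z)^2.
\end{equation}
The polynomial $q^k$ has non-negative coefficients, so the Cauchy-Schwarz inequality gives $\left(q^k(\sqrt{yz})\right)^2\le q^k(y)\,q^k(z)$. Consequently
\begin{equation}
\label{E:CS}
\mu(1+yz)=\mu(\sqrt{yz})^2\le\mu(y)\mu(z)\qquad(y,z\ge1).
\end{equation}
By definition $\gamma^2=\mu(3)$, and so $\mu(a_k)=\gamma^{2^k}$ for all $k\ge1$. Put $\kappa=\mu(1)$. From $\gamma^8=\mu(101)\in[101,102)$ and $\kappa^8=\mu(26)<27$ we obtain
\begin{equation}
\label{E:num}
1.78<\gamma<1.79,\qquad 1\le\kappa<1.51.
\end{equation}

\noindent
\textbf{(A) Upper bound.} Take a scheme on $n$ states that satisfies \eqref{E:reduced}. Using the forests and paths of Remark \ref{R:finite}, define weights recursively. The weight of a forest $\mathcal T$ of sibling clusters is
\[
w(\mathcal T)=\sum_{P\text{ a path of }\mathcal T}\ \prod_{G\in P}w(G),
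\]
where the empty path contributes $1$. The weight $w(H)$ of a cluster is the weight of the forest of its children. By Remark \ref{R:finite}, the number of runs is at most the product of the weights of the maximal clusters. These clusters partition $X$, so by \eqref{E:mu} it suffices to prove
\begin{equation}
\label{E:cluster}
\mu(w(H))\le\gamma^{|H|}\quad\text{for every cluster }H.
\end{equation}

We use induction on $|H|$, and so assume \eqref{E:cluster} for the children of $H$. Let $\mathcal T$ be any set of children of $H$, ordered by $\lhd$, whose members contain $m$ states in all. We claim that
\begin{equation}
\label{E:forest}
\mu(w(\mathcal T))\le\kappa\gamma^m,\quad\text{and}\quad\mu(w(\mathcal T))\le\gamma^m\ \text{ if }\mathcal T\text{ is not a chain}.
\end{equation}
The claim is proved by induction on the number of members of $\mathcal T$. The empty forest is a chain and has weight $1$, so \eqref{E:forest} holds for it.

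Suppose that $\mathcal T$ has a single root $G$. Then $w(\mathcal T)=1+w(G)\,w(\mathcal T\setminus\{G\})$, and $\mathcal T\setminus\{G\}$ is a chain exactly when $\mathcal T$ is. So \eqref{E:forest} follows from \eqref{E:CS}.

Suppose that $\mathcal T$ has several roots. Divide its trees into two non-empty forests, containing $i\le j$ states and having weights $w_1$ and $w_2$. Then $w=w(\mathcal T)=w_1+w_2-1$, where $w_1\le\kappa\gamma^i$ and $w_2\le\kappa\gamma^j$. Weights are integers, so by \eqref{E:num} a part with $1$, $2$ or $3$ states has weight at most $2$, $4$ or $8$, respectively. We check that $\mu(w)\le\gamma^{i+j}$.
\begin{itemize}
\item If $i=1$ and $j=1,2,3$, then $w\le3,5,9$, respectively. We have $\mu(3)=\gamma^2$, $\mu(5)=\kappa^4<5.2<\gamma^3$ and $\mu(9)\le\mu(10)=\gamma^4$.
\item If $i=1$ and $j\ge4$, then $\mu(w)<w_1+w_2\le2+\kappa\gamma^j<\gamma^{j+1}$, because $(\gamma-\kappa)\gamma^4>2.7$.
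\item If $i\ge2$, then $\mu(w)<w_1+w_2\le2\kappa\gamma^j<\gamma^{j+2}\le\gamma^{i+j}$.
\end{itemize}
This proves \eqref{E:forest}.

Now let $\mathcal T$ consist of all the children of $H$. If $\mathcal T$ is not a chain, \eqref{E:cluster} follows because $m\le|H|$. If $\mathcal T$ is a chain, take a run $R_x$ that contains its first member, or that contains $H$ if $\mathcal T$ is empty. By (R1) this run contains $H$ and all of $\mathcal T$. By \eqref{E:reduced} some $b$ has $R_x(b)=H$, and this $b$ lies in no child. So $m\le|H|-1$ and $\mu(w(H))\le\kappa\gamma^{|H|-1}\le\gamma^{|H|}$.

Thus the scheme has at most $\gamma^n$ runs, and $g(n)\le\gamma^n$ by Proposition \ref{P:stable}. Persistent frames are stable, so $p(n)\le g(n)$.

\medskip\noindent
\textbf{(B) Lower bound.} By Proposition \ref{P:persistent}, $p(n)\ge|D(X)|$ for every marked tree on $n$ states. Take the complete binary tree with $2^k$ leaves. Make the parents of the leaves reversible and all other internal nodes rigid. A reversible node with two leaves has $|D(N)|=3$, and a rigid node has $|D(N)|=1+|D(N_1)|\,|D(N_2)|$. So $|D(X)|=a_k$, where we put $a_0=1$. By \eqref{E:mu}, and by \eqref{E:num} for $k=0$, we have $a_k=\lfloor\gamma^{2^k}\rfloor$. Together with (A), this settles the powers of two.

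For general $n$, write $n=\sum_{k\in J}2^k$ in binary and join the corresponding trees at rigid nodes. This gives $p(n)\ge\prod_{k\in J}a_k$. For $k\ge2$, \eqref{E:mu} gives $\gamma^{2^{k+1}}<a_k^2+2$, and hence
\[
a_k/\gamma^{2^k}>(1+2a_k^{-2})^{-1/2}\ge1-a_k^{-2}.
\]
Every ratio $a_k/\gamma^{2^k}$ is at most $1$, and $\sum_{k\ge2}a_k^{-2}<0.011$. Therefore
\[
\frac{p(n)}{\gamma^n}\ \ge\ \prod_{k\ge0}\frac{a_k}{\gamma^{2^k}}\ \ge\ \frac1\gamma\cdot\frac3{\gamma^2}\cdot0.989\ >\ \frac12.
\]
\hfill$\square$

\end{document}
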